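# Recovering the Markovian environment of a heavy-tailed queueing model from its delay distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the stationary delay distribution of a MArP/G/1 queue reveals about the arrival process when the service time distribution is known. Suppose that the service time transform satisfies no polynomial relation of degree at most $2N$. This holds for every $N$ when a phase-type distribution is mixed with a Pareto, lognormal or heavy-tailed Weibull one. We prove that, for almost every MArP with $N$ states, at most $\binom{2g}{g}$ arrival processes with at most $N$ states produce its delay distribution, where $g=(N-1)(N-2)/2$. The bound equals $1,2,20,924$ for $N=2,3,4,5$, and for every $N$ it is attained on an open set of MArPs. For almost every MArP, the first-order correction term in a perturbation of the service time distribution singles out the true process among these candidates.

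## 1 Introduction

A Markovian Arrival Process (MArP) is usually chosen in order to predict delays, and the passage from the arrival process to the delay distribution is well understood [1, 9]. In this paper we go in the opposite direction. Given the service time distribution and the stationary delay distribution, which MArPs could have fed the queue?

The question is suggested by the work of Vatamidou, Adan, Vlasiou and Zwart [18]. They take service times that mix a phase-type distribution with a heavy-tailed one, and they approximate the delay by a phase-type term plus a correction term. Their calculation rests on writing the delay transform as a ratio of two polynomials in $s$ and $\widetilde G(s)$, where $\widetilde G$ is the service time transform. For phase-type services, $s$ and $\widetilde G(s)$ are algebraically dependent, so information about the polynomials can be lost. For the usual heavy-tailed services they are independent. A single delay distribution then reveals both polynomials, however small the heavy-tailed component is.

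We find out what these polynomials say about the arrival process. Assume the independence just described, and compare a generic MArP of order $N$ with all MArPs of order at most $N$. At most
$$\binom{2g}{g},\qquad g=\frac{(N-1)(N-2)}2,$$
different point processes share its delay distribution, and this number is attained on an open set. So a generic two-state MArP is determined by its delay, while a four-state MArP can share its delay with exactly nineteen other processes. One of the alternatives has a closed form: it reverses the environment as seen during idle periods. We also show that the correction term of [18] generically removes the ambiguity, and so does a second value of the mixing parameter. In contrast, phase-type services with fewer than $N/2$ phases generically leave uncountably many possibilities.

The count comes from the $N(N-1)$ common zeros of the two polynomials. Each arrival process splits these points into two halves and is determined by the split. The queue prescribes the side of $2(N-1)$ points and leaves the other $2g$ free. For sharpness, we must realize all remaining splits simultaneously with real, nonnegative transition rates.

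When the arrival epochs are observed, a minimal MArP is identified up to similarity and has $N^2$ free parameters [15, 17]. Inverse problems for queues are surveyed in [4], and Ross [14] treats renewal input when the whole delay sequence is observed. The closest queueing result that we know is due to Ramírez-Cobo, Lillo and Wiper [13]. They show that equivalent representations of a two-state MArP give the same steady-state distributions, which is the converse of the implication studied here. Andersen, Neuts and Nielsen [2] show that a MArP and its ordinary time reversal can behave very differently in a queue. For a different observable, the occupation times of a Markov chain, Pemmasani [10] proves identifiability up to certain reversals. We know of no earlier result that determines which MArPs of a given order share a delay distribution.

Our algebraic tools are classical. The construction of a matrix pencil from points on a curve goes back to Dixon [7]; see also Beauville [5]. Plaumann and Vinzant [11] split the common zeros of a determinant and a principal minor into two halves, as we do. The use of zeros of an eigenvector as coordinates is familiar from separation of variables [16], and the curve of a Markov counting process is studied in [12].

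Section 2 describes the model and the two polynomials. Section 3 counts the arrival processes with a given delay distribution, and Section 4 treats the correction term. Appendix A contains the algebra and Appendix B the proofs. A three-state running example accompanies the results.

## 2 Presentation of the model

A MArP of order $N$ is a pair $\mathcal A=(D^{(1)},D^{(2)})$ of $N\times N$ matrices. The nonnegative matrix $D^{(2)}\neq0$ contains the rates of transitions with an arrival. The matrix $D^{(1)}$ has nonnegative off-diagonal entries, and $D=D^{(1)}+D^{(2)}$ is an irreducible intensity matrix. It follows that $D^{(1)}$ is invertible. We write $\mathbf e$ for the column of ones, $\pi$ for the stationary vector of $D$, and $\lambda=\pi D^{(2)}\mathbf e$ for the arrival rate.

Customers are served in order of arrival by one server. Their service times are i.i.d. and independent of the arrivals, with distribution $G$, transform $\widetilde G$ and mean $\mu\in(0,\infty)$. The MArP is *stable* if $\rho=\lambda\mu<1$. In that case $\widetilde w$ denotes the transform of the stationary delay of a customer.

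Two MArPs are *equivalent* if their stationary point processes have the same law. A *twin* of $\mathcal A$ is a stable MArP with the same delay distribution under $G$. We count twins up to equivalence, and we count $\mathcal A$ itself.

Throughout, $N\ge2$. Let $\Omega_N(G)$ be the set of stable MArPs of order $N$ for which all entries of $D^{(2)}$ and all off-diagonal entries of $D^{(1)}$ are positive. It is an open subset of $\mathbb R^{2N^2-N}$, and "almost every" refers to Lebesgue measure. Rescaling all rates shows that it is homeomorphic to the product of an open simplex and an interval, so it is connected.

Let $\mathcal P_d$ be the space of polynomials in two variables of total degree at most $d$. We call $G$ *$N$-rich* if no nonzero element of $\mathcal P_{2N}$ vanishes at $(s,\widetilde G(s))$ for all $s>0$.

**Proposition 2.1.** *Let $F_p$ be a phase-type distribution.*

1. *If $F_h$ is a Pareto distribution with finite mean, or has all moments but no exponential moment, then $(1-\epsilon)F_p+\epsilon F_h$ is $N$-rich for all $N$ and all $\epsilon\in(0,1]$.*
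2. *If the transform of $F_p$, in lowest terms, has a denominator of degree at least $2N$, then $F_p$ is $N$-rich.*

*Proof.* See Appendix B.

The first statement covers the lognormal and the heavy-tailed Weibull distributions.

### 2.1 Preliminaries

Let $(V,J)$ be the workload and the state of the environment in steady state. Define row vectors by
$$\widetilde\Phi_i(s)=\mathbb E(e^{-sV};J=i),\qquad \alpha_i=\mathbb P(J=i\mid V=0),$$
and put
$$E(s,z)=sI+D^{(1)}+zD^{(2)}.$$
The following facts are known; see [9] and [6, Theorem 3, Corollary 5, Sections 5.2 and 8]. Versions for the chain embedded at transitions are in [1, 18].

**Theorem 2.2.** *For a stable MArP the following hold.*

1. *For $\Re s>0$, we have $\widetilde\Phi(s)E(s,\widetilde G(s))=(1-\rho)s\alpha$ and $\widetilde w(s)=\widetilde\Phi(s)D^{(2)}\mathbf e/\lambda$.*
2. *The function $\det E(s,\widetilde G(s))$ has exactly $N-1$ zeros $s_2,\dots,s_N$ in $\Re s>0$, counted with multiplicity.*
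3. *There is an irreducible intensity matrix $K$, with stationary vector $\alpha$ and eigenvalues $0,-s_2,\dots,-s_N$, such that*
$$K=D^{(1)}+D^{(2)}Z,\qquad Z=\int_0^\infty e^{Kx}\,G(dx).\tag{1}$$

The matrix $K$ governs the environment when the busy periods are cut out. By (1), an eigenvector of $K$ for $-s_k$ is a null vector of $E(s_k,\widetilde G(s_k))$.

Let $\mathcal E(s,z)$ be the adjugate of $E(s,z)$, and define
$$P=\det E,\qquad Q=\alpha\mathcal E\mathbf e,\qquad f=\mathcal E\mathbf e,\qquad h=\alpha\mathcal E.$$
We call $(P,Q)\in\mathcal P_N\times\mathcal P_{N-1}$ the *pair* of the MArP. Since $E\mathbf e=s\mathbf e-(1-z)D^{(2)}\mathbf e$, Theorem 2.2 gives, at $z=\widetilde G(s)$,
$$\widetilde\Phi(s)\mathbf e=(1-\rho)\frac{sQ}{P},\qquad 
\widetilde w(s)=\frac{1-\rho}{\lambda}\,\frac{s}{1-z}\Big(\frac{sQ}{P}-1\Big).\tag{2}$$
The matrix $\mathcal E(0,1)$ is a nonzero multiple of $\mathbf e\pi$, so
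$$\lambda=\partial_zP(0,1)/\partial_sP(0,1).\tag{3}$$
Hence MArPs with the same pair are twins.

**Running example.** Let $G$ be any distribution with $\mu\le1$, and take
$$K=\begin{pmatrix}-3&2&1\\2&-3&1\\1&1&-2\end{pmatrix},\qquad 
D^{(2)}=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad D^{(1)}=K-D^{(2)}Z.$$
The entries of $Z$ are less than one, so this is a MArP. It is stable because $\lambda=\pi_1+\pi_2<1$. By the uniqueness in Lemma B.1, $K$ is the matrix of Theorem 2.2. Thus $\alpha=(1,1,1)/3$ and $\{s_2,s_3\}=\{3,5\}$. ∎

### 2.2 The common zeros of the two polynomials

Let $\Gamma\subset\mathbb C^2$ be the set of common zeros of $P$ and $Q$. We call a zero of the vector $f$ a *left point*, and a zero of the vector $h$ a *right point*. Both kinds belong to $\Gamma$.

Some of these points can be read off from $P$ and $G$. Let $-\nu_2,\dots,-\nu_N$ be the nonzero eigenvalues of $D$. Since $D\mathbf e=0$,
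$$f(s,1)=Q(s,1)\mathbf e,\qquad P(s,1)=sQ(s,1)=s\prod_{k=2}^N(s-\nu_k).\tag{4}$$
So the *environment points* $(\nu_k,1)$ are left points. Moreover, $P\widetilde\Phi=(1-\rho)sh$ at $z=\widetilde G(s)$. So the *service points* $(s_k,\widetilde G(s_k))$ are right points.

A stable MArP is *regular* if the $\nu_k$ are distinct, the $s_k$ are distinct, and $\Gamma$ has exactly $N(N-1)$ points.

**Proposition 2.3.** *For every $G$, the regular MArPs form an open subset of full measure in $\Omega_N(G)$.*

*Proof.* See Appendix B.

For a regular MArP, Lemma A.1 shows that half of the points of $\Gamma$ are left points and the other half are right points. After we remove the environment and service points, there remain
$$N(N-1)-2(N-1)=2g$$
points, which we call *free*. Exactly $g$ of them are left points.

## 3 Arrival processes with the same delay distribution

### 3.1 The number of twins

**Theorem 3.1.** *Let $G$ be $N$-rich and let $\mathcal A$ be a regular MArP of order $N$. Every twin of order at most $N$ has order $N$ and has the same pair as $\mathcal A$. Two such twins are equivalent if and only if they have the same free left points. In particular, $\mathcal A$ has at most $\binom{2g}{g}$ twins of order at most $N$.*

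*Proof.* See Appendix B.

A choice of $g$ free points need not lead to real matrices, let alone to nonnegative rates. Nevertheless, the bound cannot be lowered, even after a null set is discarded.

**Theorem 3.2.** *For every $G$ and every $N\geq2$, there is a nonempty open set of regular MArPs in $\Omega_N(G)$ each of which has at least $\binom{2g}{g}$ twins in $\Omega_N(G)$. On this set the load can be made arbitrarily close to any given $\rho_0\in(0,1)$. If $G$ is $N$-rich, each of these MArPs has exactly $\binom{2g}{g}$ twins of order at most $N$.*

*Proof.* See Appendix B.

### 3.2 An explicit twin

Exchanging the free left points with the free right points has a simple description. Put $\Delta=\operatorname{diag}(\alpha)$ and
$$K_*=\Delta^{-1}K^T\Delta,\qquad D^{(2)}_*=\Delta^{-1}(D^{(2)})^T\Delta,\qquad 
D^{(1)}_*=K_*-D^{(2)}_*\int_0^\infty e^{K_*x}G(dx).$$
The ordinary time reversal would use $D$ and $\pi$. Here we reverse $K$ with respect to $\alpha$, so the result depends on $G$.

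**Theorem 3.3.** *Let $\mathcal A$ be stable, with $G$ arbitrary. Suppose that $\mathcal A_*=(D^{(1)}_*,D^{(2)}_*)$ is a MArP, as is the case when the off-diagonal entries of $D^{(1)}_*$ are positive. Then $\mathcal A_*$ is a twin of $\mathcal A$. If $\mathcal A$ is regular and $N\ge3$, the two are not equivalent.*

*Proof.* See Appendix B.

When $N=3$, $\mathcal A$ is regular and $G$ is $3$-rich, such an $\mathcal A_*$ is therefore the only other twin of order at most three.

**Running example (continued).** Here $K_*=K$ and $D^{(2)}_*=(D^{(2)})^T$, and $\mathcal A_*$ is again a MArP. Put $c_t=(1-\widetilde G(t))/t$, so that $c_5<c_3$. We apply $\pi D=0$ to the eigenvectors $(1,-1,0)^T$ and $(1,1,-2)^T$ of $K$, and do the same for $\mathcal A_*$. This gives
$$\pi\propto(2,\ 2+2c_5,\ 2+c_5+c_3+2c_5c_3),$$
$$\pi_*\propto(2+c_5+c_3+2c_5c_3,\ 2+c_5+c_3,\ 2+c_5-c_3).$$
Both arrival rates equal $(4+2c_5)/(6+3c_5+c_3+2c_5c_3)$, as they must. The interarrival densities at zero, however, are
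$$\frac{2}{4+2c_5}\qquad\text{and}\qquad\frac{2+c_5-c_3}{4+2c_5}.$$
So the two queues have the same delay distribution but different interarrival distributions. ∎

### 3.3 Phase-type service times

Theorem 3.1 needs some condition on $G$.

**Proposition 3.4.** *If $G$ is of phase type with $M<N/2$ phases, then almost every MArP in $\Omega_N(G)$ has uncountably many twins of order $N$.*

*Proof.* See Appendix B.

By Proposition 2.1 and Theorem 3.1, an arbitrarily small Pareto component in the service times makes this number finite for almost every MArP.

## 4 Identification through the correction term

Let $H\ne G$ be a second service time distribution with finite positive mean. Write $\widetilde w_\epsilon$ for the delay transform under $G_\epsilon=(1-\epsilon)G+\epsilon H$, and let
$$\widetilde\theta(s)=\partial_\epsilon\widetilde w_\epsilon(s)\big|_{\epsilon=0}.$$
For $G=F_p$ and $H=F_h$, this is the transform of the correction term in the corrected replace approximation of [18]. A change in the service times moves the right points, while the left points stay fixed. This allows us to tell them apart.

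**Theorem 4.1.** *Let $G$ be $N$-rich.*

1. *For almost every $\mathcal A\in\Omega_N(G)$, every twin of order at most $N$ with the same correction term $\widetilde\theta$ is equivalent to $\mathcal A$.*
2. *If $H$ is also $N$-rich, then for almost every $\mathcal A\in\Omega_N(G)\cap\Omega_N(H)$, every MArP of order at most $N$ that is a twin under both $G$ and $H$ is equivalent to $\mathcal A$.*

*Proof.* See Appendix B.

Combining this with Proposition 2.1, we obtain the following for the mixture model of [18].

**Corollary 4.2.** *Among the MArPs of order at most $N$, almost every stable MArP of order $N$ is determined up to equivalence by either of the following:*

1. *its delay distributions for two different values $\epsilon\in(0,1]$ at which it is stable, if $F_h$ is as in Proposition 2.1(1);*
2. *the two terms of its corrected replace approximation, if $F_p$ is as in Proposition 2.1(2) and $F_h\neq F_p$.*

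## 5 Conclusions

For $N$-rich service times, one delay distribution determines a generic MArP of order $N$ up to at most $\binom{2g}{g}$ possibilities of order at most $N$. This number is sharp, and the correction term generically reduces it to one.

The upper bounds do not cover competitors of larger order or MArPs that are not regular. They also do not cover algebraic transforms of low degree, such as the one in the numerical experiments of [18], although the twins of Theorems 3.2 and 3.3 exist there too. All results concern exact distributions, and we make no claim about estimation from finite samples.

## Appendix A. Results on plane curves and matrix pencils

Put $m=N(N-1)/2=\dim\mathcal P_{N-2}$. In this appendix a *pair* is any $(P,Q)\in\mathcal P_N\times\mathcal P_{N-1}$ in which $s^N$ and $s^{N-1}$, respectively, have coefficient one. It is *transversal* if it has exactly $2m$ common zeros in $\mathbb C^2$.

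For a transversal pair, $P$ and $Q$ are coprime. By Bézout's theorem, the two curves meet transversally and do not meet at infinity. Max Noether's theorem [8, Section 5.5] then says that every $F\in\mathcal P_d$ that vanishes at the common zeros has the form $F=pP+qQ$, with $p\in\mathcal P_{d-N}$ and $q\in\mathcal P_{d-N+1}$.

A *realization* of a pair is a quadruple $(A,B,\beta,b)$ such that $E=sI+A+zB$ and its adjugate $\mathcal E$ satisfy $\det E=P$ and $\beta\mathcal Eb=Q$. With $f=\mathcal Eb$ and $h=\beta\mathcal E$, we have
$$Ef=Pb,\qquad hE=P\beta,\qquad \beta f=hb=Q.\tag{5}$$
The coefficient of $s^{N-1}$ in $f$ is $b$, so $\beta b=1$. Left and right points are again the zeros of $f$ and of $h$. The realization $(TAT^{-1},TBT^{-1},\beta T^{-1},Tb)$ is called *similar* to the given one.

A set of $\dim\mathcal P_d$ points is *$d$-poised* if no nonzero element of $\mathcal P_d$ vanishes on it.

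**Lemma A.1.** *For a realization of a transversal pair, the following hold.*

1. *At each common zero, $E$ has rank $N-1$. The common zeros are partitioned into $m$ left points and $m$ right points.*
2. *The entries of $f$ are linearly independent, and so are those of $h$.*
3. *The left points are $(N-2)$-poised.*
4. *Any realization of the same pair with the same left points is similar to the given one. If both are real, so is the similarity.*

*Proof.* (1) At a common zero $x$, the gradient of $P$ is nonzero by transversality. Hence $\mathcal E(x)\neq0$, and $E(x)$ has rank $N-1$. So $\mathcal E(x)=ac$, where $a$ is a right null vector and $c$ is a left null vector. Since $0=Q(x)=(\beta a)(cb)$, the point is a right point or a left point.

Consider the matrix
$$C(z)=\big[\,b,\ (A+zB)b,\ \dots,\ (A+zB)^{N-1}b\,\big],$$
whose determinant has degree at most $m$. If $C(z_0)$ is singular, then $A+z_0B$ has a left eigenvector that annihilates $b$. This gives a left point with second coordinate $z_0$. There are finitely many left points, so $\det C\not\equiv0$.

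Conversely, $r$ left points with second coordinate $z_0$ give $r$ left eigenvectors, for distinct eigenvalues, that annihilate $C(z_0)$. So $\det C$ has a zero of order at least $r$ at $z_0$. Hence there are at most $m$ left points. By transposition, there are at most $m$ right points. Together they cover $2m$ points, which proves (1).

(2) Let $c(z)$ be a polynomial row vector with $c(z)f=0$. Expanding $c(z)E^{-1}b$ in powers of $1/s$ gives $c(z)C(z)=0$. Thus
$$c(z)f\equiv0\ \Longrightarrow\ c(z)\equiv0.\tag{6}$$
The statement for $h$ follows by transposition.

(3) Let $r\in\mathcal P_{N-2}$ vanish at the left points. Then $rh$ vanishes at all common zeros. So $rh=Pp+Qq$ with polynomial row vectors $p,q$, where $\deg q\le N-2$. Multiplying by $E$ and using (5), we see that $P$ divides $qE$. As $\deg qE<N$, we get $q=0$. Multiplying by $b$ now shows that $P$ divides $rQ$, so $r=0$.

(4) By (3), the elements of $\mathcal P_{N-1}$ that vanish at the left points form a space of dimension $N$. By (2), the entries of $f$ are a basis of it. The same holds for the second realization, so $f'=Tf$ with $T$ invertible, and $T$ is real if both realizations are. After a similarity we may assume that $f'=f$. The coefficient of $s^{N-1}$ then gives $b'=b$. By (5), $(E-E')f=0$ and $(\beta-\beta')f=0$. Since $E-E'$ does not depend on $s$, (6) finishes the proof. ∎

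The next lemma is a nonsymmetric form of Dixon's construction.

**Lemma A.2.** *Let $(P,Q)$ be a coprime pair, and let $\Sigma$ be an $(N-2)$-poised set of common zeros. There is a realization whose vector $f$ vanishes on $\Sigma$ and whose $b$ is the last unit vector. It depends continuously on $(P,Q,\Sigma)$, and it is real when these data are real.*

*Proof.* For $j=1,\dots,N$, let $f_j$ be $s^{j-1}z^{N-j}$ minus its interpolant from $\mathcal P_{N-2}$ on $\Sigma$. Every element of $\mathcal P_{N-1}$ that vanishes on $\Sigma$ is a linear combination of the $f_j$, with the coefficients of its terms of degree $N-1$. In particular, $Q=\beta f$ for a unique $\beta$.

The entries of $Pb-sf$ vanish on $\Sigma$ and contain no term $s^N$. Their terms of degree $N$ therefore agree with those of $zBf$ for a unique $B$. Then $Pb-sf-zBf=Af$ for a unique $A$. Thus $Ef=Pb$ and $\beta E^{-1}b=Q/P$. By coprimality $P$ divides $\det E$, so $P=\det E$ and $f=\mathcal Eb$. Each step is continuous in the data and preserves reality. ∎

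The last lemma is an elementary real instance of the uniform position principle [3, Chapter III]. We call the second variable $y$.

**Lemma A.3.** *Let $n=N-1$, so that $g=n(n-1)/2$. There are real polynomials $Q\in\mathcal P_n$ and $R\in\mathcal P_{n-1}$ with the following properties.*

- *$Q$ is irreducible over $\mathbb C$, and the coefficient of $s^n$ in $Q$ is one.*
- *$Q(s,0)$ has $n$ distinct real zeros.*
- *$Q$ and $R$ have exactly $2g$ common zeros, all real and with $y\ne0$.*
- *Any $g$ of these common zeros are $(n-2)$-poised.*

*Proof.* Take $2n$ real lines, no two parallel and no three concurrent, one of which is $y=0$. Let $Q$ define $n$ of the others, and let $R$ define the remaining $n-1$. The second and third properties hold, and they survive small real perturbations. Reducible polynomials lie in a proper algebraic subset, so we can perturb $Q$ to obtain the first property. From now on we perturb only $R$.

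Suppose that $k\le g$ and that any $k-1$ of the common zeros impose independent conditions on $\mathcal P_{n-2}$. Consider $k$ of them, $x_1,\dots,x_k$. Choose a nonzero $r\in\mathcal P_{n-2}$ that vanishes at $x_1,\dots,x_{k-1}$. Choose a real $\ell\in\mathcal P_1$ that vanishes at $x_k$ but not at $x_1,\dots,x_{k-1}$. Let $p\in\mathcal P_{n-2}$ be real and interpolate $1/\ell$ at the latter points.

Replace $R$ by $R+\delta(1-\ell p)$. The points $x_1,\dots,x_{k-1}$ remain common zeros. For small $\delta\ne0$, the point $x_k$ is replaced by a nearby but different point of the curve $Q=0$. Since $Q$ is irreducible, $r$ has only finitely many zeros on this curve, so it does not vanish at the new point. The $k$ points now impose independent conditions. Independence is an open property, so we can treat all $k$-subsets in turn and then increase $k$. ∎

## Appendix B. Proofs

**Proof of Proposition 2.1.** A polynomial relation for the mixture would make $\widetilde F_h$ algebraic. It would then have convergent Puiseux expansions at $0+$ and at $+\infty$.

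If all moments $m_k$ are finite, the expansion at $0+$ must be $\sum m_k(-s)^k/k!$. Its convergence would give an exponential moment. For the Pareto tail $(1+t/c)^{-a}$, Watson's lemma gives the expansion
$$\sum_{k\ge1}(-1)^{k-1}a(a+1)\cdots(a+k-1)(cs)^{-k}$$
at infinity, and this diverges. For a Pareto distribution supported away from zero, the transform decays exponentially, which no nonzero Puiseux series does.

Finally, if $\widetilde F_p=q/p$ in lowest terms, then $zp(s)-q(s)$ is irreducible and divides every relation. Its total degree is $\deg p+1$. ∎

We need three lemmas. Let $\mathcal K$ be the set of real matrices with zero row sums for which $0$ is a simple eigenvalue and all other eigenvalues have negative real part. It is open among the matrices with zero row sums.

**Lemma B.1.** *For a stable MArP, $K$ is the only solution of (1) in $\mathcal K$. Under the service time distribution $G_\epsilon$, both $K$ and $\alpha$ are locally restrictions of real-analytic functions of $(D,D^{(2)},\epsilon)$. This remains true near $D^{(2)}=0$, where $K=D$ and $\alpha=\pi$.*

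*Proof.* For any solution $K\in\mathcal K$, put $\Lambda(y)=D^{(2)}\int_y^\infty e^{K(x-y)}G(dx)$. From
$$e^{Kx}-e^{-sx}I=\int_0^xe^{-sy}e^{K(x-y)}dy\,(sI+K)$$
we obtain the factorization
$$E(s,\widetilde G(s))=L(s)(sI+K),\qquad L(s)=I-\int_0^\infty e^{-sy}\Lambda(y)\,dy.$$
The determinant of $sI+K$ accounts for all $N-1$ zeros in Theorem 2.2(2). So $L(s)$ is invertible for $\Re s>0$.

If $K_1$ and $K_2$ are two solutions, then
$$(K_1-K_2)(sI+K_2)^{-1}=L_1(s)^{-1}L_2(s)-I$$
has no pole in $\Re s>0$. It has no pole at $0$ either, because $(K_1-K_2)\mathbf e=0$. It is therefore entire and vanishes at infinity, so $K_1=K_2$.

For analyticity, write (1) as
$$K+D^{(2)}(I-Z(K))=D.\tag{7}$$
Let $\alpha_K$ be the left null vector of $K\in\mathcal K$, normalized by $\alpha_K\mathbf e=1$. Then
$$Z(K)=\mathbf e\alpha_K+\frac1{2\pi i}\oint\widetilde G(s)(sI+K)^{-1}ds,$$
where the contour lies in $\Re s>0$ and encloses the nonzero eigenvalues of $-K$. Thus $Z$ is analytic on $\mathcal K$, and under $G_\epsilon$ it is affine in $\epsilon$.

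The derivative of the left side of (7) in a direction $X$ with $X\mathbf e=0$ is
$$X-\int_0^\infty\Lambda(y)Xe^{Ky}dy.$$
Suppose that this vanishes. Take a basis $v_1=\mathbf e,v_2,\dots,v_N$ that triangularizes $K$, with diagonal $0,-s_2,\dots,-s_N$. If $X$ annihilates $v_1,\dots,v_{k-1}$, then $L(s_k)Xv_k=0$, so it annihilates $v_k$ too. Hence $X=0$. The analytic implicit function theorem applies, and uniqueness identifies its solution with $K$. When $D^{(2)}=0$, the derivative is the identity. ∎

**Lemma B.2.** *Equivalent stable MArPs have the same ratio $Q/P$. Two stable MArPs with the same transversal pair are equivalent if and only if they have the same left points, and in that case they are similar.*

*Proof.* Given $V(0)=0$, the joint generating function of the numbers of arrivals in $(0,t_1]$ and $(t_1,t_1+t_2]$ is
$$\alpha\, e^{(D^{(1)}+z_1D^{(2)})t_1}\,e^{(D^{(1)}+z_2D^{(2)})t_2}\,\mathbf e.$$
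It depends only on $G$ and on the law of the point process. Taking Laplace transforms, we find that the same is true of $\alpha E^{-1}\mathbf e=Q/P$ and of $\alpha E(x_1)^{-1}E(x_2)^{-1}\mathbf e$, where $x_1,x_2\in\mathbb C^2$.

Equivalent MArPs with the same pair therefore have the same function $h(x_1)f(x_2)$. By Lemma A.1(2), this function vanishes identically in $x_1$ exactly when $x_2$ is a left point.

Conversely, equal left points give a real similarity $T$ with $T\mathbf e=\mathbf e$, by Lemma A.1(4). It maps $\pi$ to $\pi T^{-1}$ and preserves all joint densities of arrival epochs. ∎

**Lemma B.3.** *Let $(D^{(1)},D^{(2)},\beta,\mathbf e)$ be a realization of a transversal pair, where $(D^{(1)},D^{(2)})$ is a stable MArP. Suppose that $N-1$ of its right points have the form $(t_k,\widetilde G(t_k))$, with distinct $t_k$ in $\Re s>0$. Then $\beta=\alpha$.*

*Proof.* By Theorem 2.2, the $t_k$ are the $s_k$. The eigenvector $a_k$ of $K$ for $-s_k$ spans the null space of $E$ at the corresponding right point, so $\beta a_k=0=\alpha a_k$. Also $\beta\mathbf e=1=\alpha\mathbf e$. The vectors $\mathbf e,a_2,\dots,a_N$ form a basis. ∎

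**Proof of Theorem 3.1.** Mark the quantities of a twin by primes. By (2), the polynomial
$$\frac{1-\rho}{\lambda}(sQ-P)P'-\frac{1-\rho'}{\lambda'}(sQ'-P')P\ \in\ \mathcal P_{2N}$$
vanishes on the graph of $\widetilde G$. By richness it is zero. Evaluate it at $(0,0)$, where $P$ and $P'$ are the determinants of invertible matrices. This gives $(1-\rho)/\lambda=(1-\rho')/\lambda'$, and hence $QP'=Q'P$. Since $P$ and $Q$ are coprime and $\deg P'\le N$, the twin has order $N$ and $(P',Q')=(P,Q)$.

The environment and service points depend only on $P$ and $G$. They are therefore left and right points, respectively, of every such twin. By Lemma A.1(1), the remaining left points form a subset of size $m-(N-1)=g$ of the $2g$ free points. Lemma B.2 completes the proof. ∎

**Proof of Theorem 3.2.** Put $n=N-1$ and $\lambda_0=\rho_0/\mu$. Take $Q$ and $R$ from Lemma A.3. Let $x_1,\dots,x_{2g}$ be their common zeros, and let $\sigma_2,\dots,\sigma_N$ be the zeros of $Q(s,0)$. For an orthonormal basis $d_2,\dots,d_N$ of $\mathbf e^\perp$, put
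$$D=-\sum_{k=2}^N\sigma_kd_kd_k^T.\tag{8}$$
A translation of $s$ adds the same constant $\kappa$ to every $\sigma_k$, and it adds $\kappa/N$ to the off-diagonal entries of $D$. We may thus assume that these entries exceed $\lambda_0/N$. Then $D$ is an irreducible intensity matrix and all $\sigma_k$ are positive.

*Step 1: a pair with real common zeros.* For small $\eta\ge0$, the equation
$$Q\big(s,\eta(\widetilde G(s)-1)\big)=0$$
has a real solution $t_k$ near $\sigma_k$, continuous in $\eta$. Put $y_k=\eta(\widetilde G(t_k)-1)$, which is nonzero for $\eta>0$. Let $r_\eta(s)$ be the polynomial of degree less than $n$ with $r_\eta(t_k)=y_kR(t_k,y_k)$ for all $k$. It is continuous in $\eta$, and $r_0=0$. Define
$$P_\eta=sQ+y\,(yR-r_\eta).$$
The polynomial $yR-r_\eta$ is nonzero, lies in $\mathcal P_n$ and has no term $s^n$. It is therefore coprime to the irreducible polynomial $Q$. Hence $(P_\eta,Q)$ is a coprime pair, also for $\eta=0$.

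At $\eta=0$, the system $Q=yR-r_\eta=0$ has $n+2g=n^2$ distinct real solutions. By Bézout's theorem they are simple. For small $\eta$, they continue to the points $(t_k,y_k)$ and to real points $x_j(\eta)$ near $x_j$. For $\eta>0$, the $n$ points $(\sigma_k,0)$ are further common zeros of $P_\eta$ and $Q$. The total is $n^2+n=2m$, so the pair is transversal.

*Step 2: realizations.* For each $S\subset\{1,\dots,2g\}$ of size $g$, let
$$\Sigma_S=\{(\sigma_k,0):2\le k\le N\}\cup\{x_j(\eta):j\in S\}.$$
This set is $(n-1)$-poised for all small $\eta\geq0$. Indeed, an element of $\mathcal P_{n-1}$ that vanishes at the first $n$ points is divisible by $y$, and the quotient vanishes on an $(n-2)$-poised set.

Lemma A.2 gives a real realization $(A,B,\beta,b)$ of $(P_\eta,Q)$, continuous in $\eta\ge0$. The entries of $f(s,0)$ have degree at most $n$ and vanish at every $\sigma_k$, so $f(s,0)=Q(s,0)b$. Since $P_\eta(s,0)=sQ(s,0)$, equation (5) gives $Ab=0$. The other eigenvalues of $A$ are the distinct numbers $-\sigma_k$. A real similarity, continuous in $\eta$, therefore brings the realization to the form $(D,B_\eta,\beta_\eta,\mathbf e)$.

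For $\eta>0$, Lemma A.1(1) shows that the set of left points is exactly $\Sigma_S$. Hence $h(t_k,y_k)=0$. Letting $\eta\to0$, we obtain $\beta_0\operatorname{adj}(\sigma_kI+D)=0$, that is, $\beta_0d_k=0$ for every $k$. Together with $\beta_0\mathbf e=1$, this gives $\beta_0=\mathbf e^T/N$.

*Step 3: nonnegative rates.* Define $\mathcal A_S$ by
$$D^{(2)}=\lambda_0\mathbf e\beta_\eta+\eta B_\eta,\qquad D^{(1)}=D-D^{(2)}.$$
As $\eta\to0$, we have $D^{(2)}\to\lambda_0\mathbf e\mathbf e^T/N$. So for small $\eta>0$, all the $\mathcal A_S$ belong to $\Omega_N(G)$ and have load close to $\rho_0$.

With $y=\eta(z-1)$,
$$sI+D^{(1)}+zD^{(2)}=(sI+D+yB_\eta)+\lambda_0(z-1)\mathbf e\beta_\eta.$$
The rank-one term changes the determinant to $P=P_\eta+\lambda_0(z-1)Q$. By (5), it leaves $f$ unchanged. Thus $(D^{(1)},D^{(2)},\beta_\eta,\mathbf e)$ realizes the transversal pair $(P,Q)$, which does not depend on $S$, and its left points are still those of $\Sigma_S$. In the coordinates $(s,z)$, the right points $(t_k,y_k)$ become $(t_k,\widetilde G(t_k))$. Lemma B.3 gives $\beta_\eta=\alpha$.

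Hence the $\binom{2g}{g}$ MArPs $\mathcal A_S$ are regular and have the same pair, so they are twins. By Lemma B.2, no two of them are equivalent.

*Step 4: openness.* Fix $\eta$, and let $\mathcal A$ be a MArP close to one of the $\mathcal A_S$. By Lemma B.1, its pair, its environment points and its service points are close to the old ones. Simple real common zeros persist, so $\mathcal A$ is regular and all its common zeros are real. Each $\Sigma_S$ moves to a poised set that contains the environment points and no service point.

Apply Lemma A.2 to this set, in the coordinates $(s,z)$. Follow it by the fixed real similarity that, for the unperturbed data, leads to $\mathcal A_S$; this exists by Lemma A.1(4). We obtain a real realization $(A,B,\beta,\mathbf e)$ close to that of $\mathcal A_S$. Its vector $f$ vanishes at the environment points, so $(A+B)\mathbf e=0$ by (4) and the argument of Step 2. Thus $(A,B)\in\Omega_N(G)$. By Lemmas B.3 and B.2, these MArPs are pairwise inequivalent twins of $\mathcal A$.

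The last assertion of the theorem follows from Theorem 3.1. ∎

**Proof of Proposition 2.3.** Repeated eigenvalues of $D$ or $K$ are detected by discriminants. The pairs that are not transversal form an algebraic set. Indeed, they are the pairs whose curves have a common point in the projective plane that is non-transversal or lies at infinity, and a projection along a projective space preserves algebraic sets.

By Lemma B.1, the non-regular MArPs therefore form the common zero set of real-analytic functions on the connected set $\Omega_N(G)$. By Theorem 3.2, these functions do not all vanish identically. So the set is closed and has measure zero. ∎

**Proof of Theorem 3.3.** By (1), $E=sI+K+D^{(2)}(zI-Z)$. Let $E_*$ be the corresponding matrix of $\mathcal A_*$, and put
$$X=(\Delta E_*\Delta^{-1})^T=sI+K+(zI-Z)D^{(2)}.$$
Since $Z$ commutes with $K$, we have $X(zI-Z)=(zI-Z)E$. Hence $P_*=P$ and
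$$\operatorname{adj}(X)(zI-Z)=(zI-Z)\mathcal E.$$
By (3), $\mathcal A_*$ has arrival rate $\lambda$ and is stable. By Lemma B.1, $K_*$ is its matrix from Theorem 2.2, so $\alpha_*=\alpha$.

Now $(\Delta f_*)^T=\alpha\operatorname{adj}(X)$ and $\alpha Z=\alpha$. Therefore
$$(\Delta f_*)^T(zI-Z)=(z-1)h.\tag{9}$$
Multiplying by $\mathbf e$ and using $Z\mathbf e=\mathbf e$ gives $Q_*=Q$. So $\mathcal A_*$ is a twin.

Let $\mathcal A$ be regular. By (4), free points have $z\ne1$. So (9) shows that the free left points of $\mathcal A_*$ are right points of $\mathcal A$. If $N\ge3$, then $g\geq1$, and Lemma B.2 shows that the two MArPs are not equivalent. ∎

**Proof of Proposition 3.4.** Write $\widetilde G=q/p$ with $\deg p\le M$. By Theorem 2.2,
$$\widetilde w=\frac{(1-\rho)\,s\,hD^{(2)}\mathbf e}{\lambda P}\qquad\text{at }z=\widetilde G(s).$$
After multiplication by $p^N$, the numerator and the denominator are polynomials of degree at most $N+NM$. The zeros $0,s_2,\dots,s_N$ of the denominator cancel. So $\widetilde w$ is rational of degree at most $NM$. As $\widetilde w(0)=1$, it is determined by its values at $2NM$ positive points.

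Work in a small ball of regular MArPs, and choose these points away from the $s_k$. By Lemma B.1, the $2NM$ values define an analytic map. Outside a closed null set its rank is constant. There its fibres, which consist of twins, are manifolds of dimension at least
$$2N^2-N-2NM>N^2-N.$$
By Lemma B.2, equivalent regular MArPs lie in one orbit of the group $\{T:T\mathbf e=\mathbf e\}$, which has dimension $N^2-N$. Countably many orbits cannot cover a fibre. Proposition 2.3 completes the proof. ∎

**Proof of Theorem 4.1.** By Proposition 2.3 we may assume that $\mathcal A$ is regular under $G$. For $N=2$ the result follows from Theorem 3.1, so let $N\ge3$.

Write $\alpha_\epsilon$ for the vector $\alpha$ under $G_\epsilon$. In the first statement put $\gamma=\partial_\epsilon\alpha_\epsilon|_{\epsilon=0}$, and in the second put $\gamma=\alpha_1-\alpha_0$. In both cases $\gamma\mathbf e=0$, and $\gamma$ is analytic on the relevant connected set of MArPs.

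*Step 1: a sufficient condition.* Let $\mathcal A'$ be a twin as in the statement. By Theorem 3.1, it has the same $P$, $Q$ and $\lambda$. Under $G_\epsilon$, formula (2) holds with $Q$ replaced by $\alpha_\epsilon f$. Equality of the correction terms thus gives $\gamma f=\gamma'f'$ on the graph of $\widetilde G$. Equality of the delays under $H$ gives the same identity on the graph of $\widetilde H$. By richness, $\gamma f=\gamma'f'$ as polynomials.

At a left point $x$ of $\mathcal A'$, the vector $a=f(x)$ therefore satisfies $E(x)a=0$ and $\alpha a=\gamma a=0$. Consider the condition
$$\left.\begin{array}{l}(sI+tD+yD^{(2)})a=0,\quad \alpha a=\gamma a=0,\\ (s,t,y)\in\mathbb C^3\setminus\{0\},\quad a\in\mathbb C^N\end{array}\right\}\ \Longrightarrow\ a=0.\tag{10}$$
If (10) holds, every left point of $\mathcal A'$ is a left point of $\mathcal A$. The two MArPs are then equivalent, by Lemmas A.1(1) and B.2.

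The quadruples $(D,D^{(2)},\alpha,\gamma)$ that violate (10) form an algebraic set, by projection along projective spaces. By analyticity, it suffices to find one MArP that satisfies (10).

*Step 2: light traffic.* The function $\psi(s)=(\widetilde H(s)-\widetilde G(s))/s$ is analytic and not identically zero, and it tends to zero at infinity. So it is not constant. Take $D$ as in (8), with distinct $\sigma_k$ close to $1$, such that all $\psi(\sigma_k)$ are nonzero and $\psi(\sigma_2)\ne\psi(\sigma_3)$. The off-diagonal entries of $D$ are then positive.

Let $D^{(2)}=\eta B$ for a positive matrix $B$. For small $\eta>0$, this gives a MArP in $\Omega_N(G)\cap\Omega_N(H)$. Multiply (7) by $\alpha_\epsilon$ on the left and by $d_k$ on the right. By Lemma B.1,
$$\alpha_\epsilon d_k=-\eta\,\frac{1-\widetilde G_\epsilon(\sigma_k)}{\sigma_k}\,\pi Bd_k+O(\eta^2),$$
and the expansion may be differentiated in $\epsilon$. So in both cases $\gamma/\eta$ converges to the vector $\gamma_B$ defined by
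$$\gamma_B\mathbf e=0,\qquad \gamma_Bd_k=\psi(\sigma_k)\,\pi Bd_k.$$
Condition (10) is open, and it is unaffected by scaling $D^{(2)}$ or $\gamma$. It is therefore enough to verify it for $(D,B,\pi,\gamma_B)$ with some positive $B$. Since $\gamma_B$ is linear in $B$, the matrices $B$ that fail form an algebraic set. So it is enough to find one complex $B$ that does not fail.

*Step 3: the choice of $B$.* Work in the basis $\mathbf e,d_2,\dots,d_N$, and put $n=N-1$. Choose the first row of $B$ so that $\pi Bd_k=1$ for all $k$. Let $B_0$ be the lower right $n\times n$ block, which is still free. A nonzero vector that violates (10) has the form $a=\sum_{k\ge2}a_kd_k$, with $\sum\psi(\sigma_k)a_k=0$.

If $y=0$, then $a$ is a multiple of a single $d_k$. This contradicts $\psi(\sigma_k)\ne0$.

Otherwise we may take $y=1$. The first row then gives $\sum a_k=0$, so $a$ lies in a fixed subspace of dimension $n-2$. For $n=2$ this is impossible. For $n\ge3$, the remaining rows prescribe $B_0a$ in terms of $(s,t)$ and $a$. The matrices $B_0$ for which this can happen form a set of dimension at most
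$$(n-3)+2+(n^2-n)=n^2-1.$$
Any other $B_0$ satisfies (10). ∎
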